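# Minimum Entropy Decompositions of Acyclic s,t-Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an $s,t$-flow in an acyclic digraph with $m$ arcs, the minimum entropy flow decomposition (MEFD) problem asks for a path decomposition whose normalized flow values have smallest Shannon entropy. This objective is a weighted counterpart of the number of paths, and the problem contains minimum entropy coupling as a special case. Assuming P ≠ NP, we determine the best additive error achievable in polynomial time up to a constant. It is $\log_2\log_2 m\pm O(1)$ bits.

(i) A deterministic polynomial time algorithm exceeds the optimum by at most $\log_2\log_2 m+5$ bits. A second algorithm is within a constant factor of the optimum. Both work for all 0/1 polytopes defined by nonnegativity and a totally unimodular system of equations.

(ii) For some constant $c$, an error of $\log_2\log_2 m-c$ bits is NP-hard to achieve, even for polynomially bounded integral flows.

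The same threshold holds for Birkhoff–von Neumann decompositions of doubly stochastic matrices. It also holds for the number of extra random bits needed to sample a path or permutation with prescribed marginals in expected polynomial time.

## 1 Introduction

A flow is usually computed arc by arc, but it is operated path by path. Each path needs a vehicle, a tunnel, or an entry in a routing table, so decompositions into few paths are preferred. Counting paths, however, charges the same for a path carrying half of the flow as for one carrying almost nothing. Several natural costs depend on the flow values as well. If each data packet carries a label naming its path, then the best average label length is, up to one bit, the entropy of the flow values. If each packet picks its path at random, then the number of coin tosses required is, up to two, this entropy. The same question arises when a fractional assignment is to be implemented by a lottery over integral assignments [2]. In these settings the entropy plays the role of the logarithm of the number of paths.

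**Problem Description.** Let $G=(V,E)$ be an acyclic digraph with $m\ge 3$ arcs, where parallel arcs are allowed. Let $f:E\to\mathbb Q_{>0}$ be an $s,t$-flow of value $F$. A *decomposition* of $f$ consists of $s,t$-paths $P_1,\dots,P_k$ and real weights $x_1,\dots,x_k>0$ with $\sum_{i:e\in P_i}x_i=f_e$ for every arc $e$. Its *entropy* is
$$H=\sum_{i=1}^k\frac{x_i}{F}\log\frac{F}{x_i},$$
where $\log$ is to base 2. Paths may be repeated, since merging equal paths does not increase $H$. The Minimum Entropy Flow Decomposition problem (MEFD) is to minimize $H$. We denote the minimum by $\mathrm{OPT}$. An algorithm has *additive error* $\alpha$ if it always achieves $H\le \mathrm{OPT}+\alpha$. We use the same terms for convex decompositions of a doubly stochastic matrix into permutation matrices.

**Results from the Literature.** Baier, Köhler, and Skutella [1] introduce flows on at most $k$ paths. They show that a maximum such flow can be found efficiently when all paths must carry the same amount, and derive a $1/2$-approximation for the general case. Koch, Skutella, and Spenke [14] separate the choice of the flow values (packing) from the choice of the paths (routing). They show that constantly many different values suffice if a small constant fraction of the flow is given up, and obtain an approximation scheme for graphs of bounded treewidth. Their approach is our starting point. For entropy, a constant fraction of the flow cannot be given up, because decomposing it afterwards may cost $\Omega(\log m)$ bits.

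Minimizing the number of paths in an exact decomposition is strongly NP-hard [23], and so is minimizing the number of permutations for a doubly stochastic matrix [10]. Hartman et al. [12] give bicriteria algorithms that decompose only part of a flow. Cáceres et al. [3] and Grigorjew et al. [11] prove guarantees that depend on width parameters of the graph.

If $G$ is a chain of bundles of parallel arcs, a decomposition is exactly a coupling of the distributions given by the bundles. MEFD then becomes minimum entropy coupling, which is strongly NP-hard [16]. Polynomial time algorithms achieve additive error 1 for two distributions [5] and 2 for any number of distributions [17]. Compton et al. [7] improve these errors to about $0.53$ and $1.22$, respectively. Compton [6] achieves every fixed error $\epsilon>0$ for a constant number of distributions. The recent preprint [24] studies the dependence on the number of distributions, the accuracy, and the cost function. For general acyclic graphs and for doubly stochastic matrices, we are not aware of an earlier guarantee beyond the trivial error $\log m$, or of any superconstant lower bound.

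**Our Contribution.** We show that, unless P = NP, the best additive error achievable for MEFD in polynomial time is $\log\log m\pm O(1)$. In particular, the constant errors known for couplings do not extend to networks.

In Section 2 we give the algorithms. A linear program decides how much flow is sent at each scale of path weights, and each scale is then routed on paths of equal weight. A small part of the flow is held back to absorb the rounding errors. This gives additive error $\log\log m+5$. With a separate reserve for each scale we obtain entropy $2\,\mathrm{OPT}+O(\log(\mathrm{OPT}+2))$, independently of $m$, and from this a constant factor approximation.

In Section 3 we prove the matching lower bound. The first algorithm shrinks the path weights by a factor of about $\theta$ and decomposes a $\theta$-fraction of the flow arbitrarily. It therefore pays about $\log(1/\theta)+\theta\log m$. We construct networks that force this trade-off for every relevant $\theta$ at once. The lower bound carries over to doubly stochastic matrices, and to sampling algorithms that never write down a decomposition.

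## 2 The Approximation Algorithms

We work in a more general setting. Let $A$ be a totally unimodular matrix with $m\ge3$ columns, indexed by $E$, and let $b\neq0$ be integral. Assume that
$$P=\{z\in\mathbb R^E: Az=b,\ z\ge0\}\subseteq[0,1]^E .$$
Then all vertices of $P$ are 0/1 vectors [20]. Given a rational point $f\in P$, we want to write $f$ as a convex combination of vertices with minimum entropy. Flows of value one in acyclic graphs and doubly stochastic matrices are both of this form.

**Theorem 1.** *For $P$ and $f$ as above, a decomposition of entropy at most $\mathrm{OPT}+\log\log m+5$ can be computed in polynomial time.*

**Theorem 2.** *For $P$ and $f$ as above, a decomposition of entropy at most $2\,\mathrm{OPT}+3\log(\mathrm{OPT}+3)+7$ can be computed in polynomial time. So can a decomposition of entropy $O(\mathrm{OPT})$.*

### 2.1 The Packing Stage

Let $C$ be the cone of all $g\ge0$ such that $Ag$ is a real multiple of $b$. Write $Ag=|g|\,b$ and call $|g|$ the *value* of $g$. The value is linear in $g$. If $|g|\le0$, then $g-|g|f$ is a nonnegative vector in the kernel of $A$. It vanishes because $P$ is bounded, and so $g=0$. Thus every nonzero $g\in C$ satisfies $|g|>0$ and $g/|g|\in P$. In particular, $g_e\le|g|$ for all $e$.

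A decomposition of $g\in C$ writes $g$ as a combination of vertices of $P$ with weights $x_i>0$. Its *cost* is $\sum_i x_i\log(1/x_i)$. Costs add when decompositions are combined, and the cost of a decomposition of $f$ is its entropy.

Let $L=\lceil\log m\rceil\ge2$. Define
$$E_j=\{e\in E: f_e\ge2^{-j-1}\}\quad\text{for }0\le j<L,\qquad E_L=E .$$
We solve the following linear program:
$$\begin{aligned}
\min\ \ &\sum_{j=0}^L j\,|g_j|\\
\text{s.t.}\ \ &g_0+\dots+g_L=f,\\
&g_j\in C,\quad \operatorname{supp}(g_j)\subseteq E_j\qquad\text{for } j=0,\dots,L.
\end{aligned}$$
It can be viewed as a network version of the profile bound for couplings [7, 21]. Fix an optimal solution $g_0,\dots,g_L$, put $\mu_j=|g_j|$, and let $\beta=\sum_j j\mu_j$. Notice that $\sum_j\mu_j=1$.

**Lemma 1.** $\beta\le\mathrm{OPT}$.

*Proof.* Consider an optimal decomposition. Assign a vertex of weight $x\in(2^{-j-1},2^{-j}]$ to class $\min\{j,L\}$. Every $e$ in its support has $f_e\ge x$. The weighted sums of the classes therefore form a feasible solution. The vertex contributes at most $xj\le x\log(1/x)$ to the objective. □

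### 2.2 The Routing Stage

Part (ii) of the next lemma is the integrality argument behind uniform $k$-splittable flows [1]. Rounding geometric classes separately and summing the errors is familiar from single source unsplittable flows [15, 22].

**Lemma 2.** *Let $g\in C$ be rational with value $\mu\le1$, and let $\delta>0$ be rational. The following can be computed in polynomial time:*

*(i) a decomposition of $g$ of cost at most $\mu L+0.54$;*

*(ii) a vector $g'\in C$ with $|g'|=\mu$, $\operatorname{supp}(g')\subseteq\operatorname{supp}(g)$, and $g'_e\le g_e+\delta$ for all $e$, together with a decomposition of $g'$ of cost at most $\mu\log(1/\delta)+\delta/\ln2$.*

*Proof.* We may assume $g\ne0$.

(i) Since $g/\mu\in P$, linear programming finds a vertex of $P$ whose support lies in $\operatorname{supp}(g)$. Subtract the largest multiple of this vertex that keeps $g$ nonnegative, and repeat. Each step shrinks the support, so at most $m$ vertices are used. By concavity, the cost is at most $\mu\log(m/\mu)\le\mu L+0.54$. Notice that this procedure returns integral weights when it is applied to an integral vector of $C$.

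(ii) Let $k=\lceil\mu/\delta\rceil$ and $y=kg/\mu$. The polytope $\{z:Az=kb,\ 0\le z\le\lceil y\rceil\}$ contains $y$. By total unimodularity we can compute an integral point $y'$ in it. Since $\mu/k\le\delta$, the vector $g'=(\mu/k)y'$ has the required value, support, and upper bounds. Decomposing $y'$ as in (i) gives a decomposition of $g'$ whose weights are all at least $\mu/k$. Its cost is at most
$$\mu\log\frac k\mu\le\mu\log\Bigl(\frac1\delta+\frac1\mu\Bigr)\le\mu\log\frac1\delta+\frac\delta{\ln 2}.\qquad\square$$

*Proof of Theorem 1.* Let $\theta=1/L$. For each $j<L$, apply Lemma 2(ii) to $(1-\theta)g_j$ with $\delta_j=\theta2^{-j-2}$, and call the result $g'_j$. For every $e$,
$$\sum_{j<L}g'_{j,e}\le(1-\theta)f_e+\theta\sum_{j:\,2^{-j-1}\le f_e}2^{-j-2}\le f_e .$$
Hence the remainder $f-\sum_{j<L}g'_j$ lies in $C$. Its value is at most $\theta+\mu_L$. We decompose it by Lemma 2(i). Since $\sum_j\delta_j\le1/4$, the total cost is at most
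$$\sum_{j<L}\mu_j\,(j+2+\log L)+\frac1{4\ln2}+(\theta+\mu_L)L+0.54\ \le\ \beta+\log L+4 .$$
The theorem follows from Lemma 1 and $L\le2\log m$. □

The dependence on $m$ arises because the reserve $\theta f$ may use every element of $E$. To remove it, we give each class a reserve with smaller support.

*Proof of Theorem 2.* Let $a=\lceil\beta\rceil+1$. For $j<L$ define
$$T_j=\min\{L,\ a2^{j+2}\},\qquad \theta_j=\frac1{a2^{j+2}(j+1)(j+2)},\qquad \delta_j=\theta_j2^{-j-2}.$$
Then $T_j>j$ and $\sum_j\theta_j\le\sum_j\theta_jT_j\le1$. The *reserve* of class $j$ is $r_j=\theta_j\sum_{i\le T_j}g_i$. It has value at most $\theta_j$ and support in $E_{T_j}$.

We have $\sum_{i>T_j}\mu_i\le2^{-j-2}$. Indeed, the sum is empty if $T_j=L$, and it is at most $\beta/T_j$ otherwise. Since $g_{i,e}\le\mu_i$, it follows that
$$r_{j,e}\ge\theta_j\,(f_e-2^{-j-2})\ge\delta_j\qquad\text{for all }e\in E_j. \tag{1}$$

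Initialize $p_i=\bigl(1-\sum_{j<L:\,T_j\ge i}\theta_j\bigr)g_i$ for $0\le i\le L$. Then $f=\sum_ip_i+\sum_jr_j$. For $j=0,\dots,L-1$ in this order, do the following. Apply Lemma 2(ii) to the current vector $p_j$ with parameter $\delta_j$, and output the decomposition of the resulting vector $p'_j$. Then add $r_j+p_j-p'_j$ to $p_{T_j}$.

By induction, $\operatorname{supp}(p_j)\subseteq E_j$. The added vector is therefore nonnegative by (1). It has support in $E_{T_j}$, which continues the induction, and its value is at most $\theta_j$. At the end $f=\sum_{j<L}p'_j+p_L$, and we decompose $p_L$ by Lemma 2(i).

Let $\nu_j$ be the final value of $p_j$. Then $\sum_j\nu_j=1$ and $\sum_jj\nu_j\le\beta+\sum_j\theta_jT_j\le\beta+1$. Moreover, $\sum_j\delta_j\le1/16$. By Jensen's inequality, the total cost is at most
$$\sum_{j=0}^L\nu_j\bigl(2j+4+\log a+2\log(j+2)\bigr)+1\ \le\ 2\beta+3\log(\beta+3)+7 .$$
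Together with Lemma 1, this proves the first statement.

For the second statement, let $v$ be the vertex of largest weight in an optimal decomposition, and let $1-\rho^*$ be its weight. If $\rho^*\ge1/4$, then $\mathrm{OPT}\ge\log(4/3)$ and the first statement suffices. If $\rho^*=0$, then $f$ is a vertex. So assume $0<\rho^*<1/4$.

In this case $v$ is obtained by rounding each entry of $f$ to the nearest integer. Write $\mathrm{OPT}=h(\rho^*)+\rho^*H'$, where $h$ is the binary entropy function and $H'$ is the entropy of the other weights after normalization. Let $\rho$ be the power of two in $[\rho^*,2\rho^*)$. Since $\rho^*\ge\|f-v\|_\infty>0$, there are only polynomially many candidates for $\rho$.

The point $f'=(f-(1-\rho)v)/\rho$ lies in $P$ and has a decomposition of entropy at most $1+(\rho^*/\rho)H'$. Apply the first statement to $f'$, scale the result by $\rho$, and add $v$ with weight $1-\rho$. This gives a decomposition of $f$ of entropy at most
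$$h(\rho)+O(\rho+\rho^*H')=O(\mathrm{OPT}),$$
because $h(\rho)\le2h(\rho^*)$ and $\rho\le 2\rho^*\le h(\rho^*)$. The algorithm runs the first procedure on $f$ and tries all candidates $\rho$ with $f'\in P$. It returns the best result, comparing entropies up to a constant factor. □

## 3 Hardness in Acyclic Graphs

Let $H_s$ be the entropy of the normalized flow values on the arcs leaving $s$. A path determines its first arc, so $\mathrm{OPT}\ge H_s$. In this section we show that Theorem 1 is best possible up to an additive constant, unless P = NP.

**Theorem 3.** *There is a constant $c$ such that it is NP-hard to distinguish MEFD instances with $\mathrm{OPT}=H_s$ from instances with $\mathrm{OPT}\ge H_s+\log\log m-c$. This holds for acyclic graphs and polynomially bounded integral flows.*

### 3.1 Preliminaries on Label Cover

A *label cover* instance consists of a bipartite multigraph with sides $U$ and $U'$, positive edge weights summing to one, and an alphabet $\Sigma$. Each edge $e$ carries a partial map $\pi_e:\Sigma\to\Sigma$. A labeling $\sigma$ of the vertices satisfies an edge $e=uv$ with $u\in U$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* of the instance is the largest weight that can be satisfied.

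Building on Moshkovitz and Raz [19], Dinur and Steurer [9] prove the following. *For every constant $\kappa>0$, given a label cover instance of size $n$ with $|\Sigma|\le n$, it is NP-hard to decide whether its value is $1$ or at most $(\log n)^{-\kappa}$.*

We take $\kappa=2$ and speak of *yes-instances* and *no-instances*. We assume throughout that $n$ exceeds a sufficiently large constant, and put
$$\ell=\lceil\log\log n\rceil,\qquad Q=2^\ell\le2\log n .$$

The next lemma brings the instance into the form we need. Its proof is a standard list decoding argument, as used for set cover [18], combined with universal hashing [4].

**Lemma 3.** *In polynomial time, one can either recognize a no-instance or construct the following. There is a set of $\Lambda$ objects, called lines, partitioned into $N$ nonempty groups. For every power of two $q$ with $2\le q\le8Q$, there is a nonempty list of $q$-tests, each consisting of $q$ pairwise disjoint, possibly empty sets of lines. These satisfy:*

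*(i) For a yes-instance, one can pick a line from each group such that, in every test, at most one set contains picked lines.*

*(ii) For a no-instance, consider any $q$ and any collection of lines meeting at least $N/\ell$ groups. Then there is a $q$-test in which at least $q/2$ sets contain a line of the collection.*

*Proof.* Remove isolated vertices. Call a label *admissible* for $u\in U$ if all maps on edges at $u$ are defined on it and maps on parallel edges agree on it. A labeling of value 1 uses only admissible labels. If some $u$ has no admissible label, we have recognized a no-instance. For admissible labels we may write $\pi_{uv}$ instead of $\pi_e$.

Let $\omega_u$ be the weight of the edges at $u$. Create $\lfloor2|U|\omega_u\rfloor$ groups for each $u\in U$, so that $|U|\le N\le2|U|$. Each group of $u$ contains one line for each admissible label of $u$.

Choose a prime $p\in[n,2n]$ and regard $\Sigma$ as a subset of $\mathbb Z_p$. Consider the maps $\psi(x)=((ax+a')\bmod p)\bmod q$ with $a,a'\in\mathbb Z_p$ and $a\ne0$. Two distinct labels collide under a random such map with probability at most $1/q$ [4]. There is one $q$-test for each $v\in U'$ and each $\psi$. Its $i$th set, $0\le i<q$, consists of the lines whose vertex $u$ is adjacent to $v$ and whose label $\alpha$ satisfies $\psi(\pi_{uv}(\alpha))=i$.

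For (i), pick the lines given by a labeling $\sigma$ of value 1. In the test $(v,\psi)$, only the set with index $\psi(\sigma(v))$ can contain picked lines.

For (ii), let $U_0\subseteq U$ be the set of vertices with a line in the collection. Then $\sum_{u\in U_0}\omega_u\ge N/(2|U|\ell)\ge1/(2\ell)$. Give each $u\in U_0$ the label $\sigma(u)$ of one such line. For $v\in U'$ let
$$S_v=\{\pi_{uv}(\sigma(u)):u\in U_0\text{ adjacent to }v\}.$$
Suppose that $|S_v|<q$ for all $v$. Label each $v$ with $S_v\neq\emptyset$ by a random element of $S_v$. The expected satisfied weight is at least $1/(2\ell q)>(\log n)^{-2}$, a contradiction. Hence some $S_v$ contains $q$ distinct labels. Some $\psi$ has at most $\binom q2/q<q/2$ colliding pairs among them, and so takes at least $q/2$ values on them. The test $(v,\psi)$ is as required. □

### 3.2 The Filter

We now turn the tests into a flow. Its basic element is a path that crosses a cut many times, as in the known bad examples for greedy flow decomposition [3, 12].

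A *filter* has positive integer parameters $q,w,w',K,R$. Here $q$ is as in Lemma 3, $w'$ divides $w$, and
$$w'\le 8w/q,\qquad R\ge\Lambda+1 .$$
It uses three kinds of connections, each carrying $w$ units of flow in total:

- a *thick arc* is a single arc with flow $w$;
- a *medium link* consists of $w/w'$ parallel arcs with flow $w'$ each;
- a *thin link* consists of $w$ parallel arcs with flow $1$ each.

The filter consists of a source $s$, a sink $t$, and $K$ identical *blocks*. Number the $q$-tests $1,\dots,T$. A block has nodes $c_0,\dots,c_T$, and node $c_T$ of each block is node $c_0$ of the next. The rest of a block is as follows.

*Groups.* Each group $\gamma$ has nodes $s_\gamma,t_\gamma$ and thick arcs $(s,s_\gamma)$ and $(t_\gamma,t)$. If $\gamma$ has $|\gamma|$ lines, there are $|\gamma|-1$ thin links from $c_0$ to $s_\gamma$, and as many from $t_\gamma$ to $c_T$.

*Lines.* Each line of $\gamma$ becomes a path of thick arcs from $s_\gamma$ to $t_\gamma$. For each test containing the line, in increasing order, this path visits $2R$ new nodes $a_1,b_1,\dots,a_R,b_R$. These nodes form the *crossing* of the line with the test. The thick arcs $(a_i,b_i)$ are its *crossing arcs*.

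*Tracks.* Each of the $q$ sets of test $\tau$ becomes a *track* from $c_{\tau-1}$ to $c_\tau$. If the set consists of lines $\lambda_1,\dots,\lambda_k$, the track has nodes $z_0,\dots,z_k$, where $z_k=c_\tau$ and the other nodes are new. There are $R$ medium links from $c_{\tau-1}$ to $z_0$. For each $j=1,\dots,k$ and each crossing arc $(a_i,b_i)$ of $\lambda_j$ with test $\tau$, we add

- a medium link from $z_{j-1}$ to $a_i$,
- a thin link from $a_i$ to $b_i$, and
- a medium link from $b_i$ to $z_j$.

Finally, $(q-1)R$ medium links and $R+\Lambda-N$ thin links lead from $s$ to node $c_0$ of the first block. The same numbers of links lead from node $c_T$ of the last block to $t$.

Flow is conserved. Measured in units of $w$, inflow and outflow both equal $2$ at crossing nodes, $R$ at the new track nodes, and $|\gamma|$ at $s_\gamma$ and $t_\gamma$. They equal $qR$ at $c_1,\dots,c_{T-1}$, and $qR+\Lambda-N$ at $c_0$ and $c_T$.

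The graph is acyclic. Within a block, list $c_0$ first and then the nodes $s_\gamma$. Continue test by test and, within a test, track by track, placing the crossing of $\lambda_j$ between $z_{j-1}$ and $z_j$. Place $c_\tau$ after all tracks of test $\tau$, and the nodes $t_\gamma$ just before $c_T$. A line lies in at most one set of each test, so all arcs point forward.

Call a path of a decomposition *solid* if its weight exceeds $1$, and *heavy* if its weight exceeds $8w/q$. Heavy paths are solid.

**Lemma 4.** *(i) For a yes-instance, the flow in the filter decomposes into $KN$ paths of weight $w$, $(q-1)Rw/w'$ paths of weight $w'$, and $(R+\Lambda-N)w$ paths of weight $1$.*

*(ii) For a no-instance, in every decomposition the heavy paths have total weight at most $KNw/\ell$, or the solid paths have total weight at most $KNw+(q-1)Rw-Rw$.*

*Proof.* (i) Pick lines as in Lemma 3(i). In each block, send $w$ units from $s$ to $t$ along each picked line. In each test, choose $q-1$ tracks without picked lines. Saturate their medium links and crossing arcs, and also the medium links at $s$ and $t$. This is a flow of value $(q-1)Rw$ on arcs not used before. All its arc values are multiples of $w'$, so it decomposes into paths of weight $w'$. What remains is an integral flow of value $(R+\Lambda-N)w$, which decomposes into paths of weight $1$.

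(ii) A heavy path uses only thick arcs, so it follows a single line of a single block. Suppose that the heavy paths have total weight more than $KNw/\ell$. Each arc $(s,s_\gamma)$ carries only $w$ units. Hence, in some block, the lines followed by heavy paths meet at least $N/\ell$ groups. By Lemma 3(ii), there is a test $\tau$ with $q/2$ tracks that each contain such a line. *Mark* these $q/2$ tracks, and mark one such line in each.

Define an $s,t$-cut by the set $S$ consisting of the following nodes:

- $s$ and all nodes of earlier blocks;
- in the present block, the nodes $s_\gamma$, the nodes $c_0,\dots,c_{\tau-1}$, and all track and crossing nodes of tests before $\tau$;
- in each marked track with marked line $\lambda_j$, the nodes $z_0,\dots,z_{j-1}$, the crossings of $\lambda_1,\dots,\lambda_{j-1}$, and the nodes $a_1,\dots,a_R$ of the crossing of $\lambda_j$.

Apart from thin links, the following connections leave $S$:

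- the arcs $(t_\gamma,t)$ of earlier blocks and $(s,s_\gamma)$ of later blocks;
- the first $R$ medium links of each unmarked track of test $\tau$;
- the $R$ crossing arcs of each marked line with test $\tau$;
- one arc of each unmarked line of the block, since its nodes in $S$ form an initial segment.

Together they carry at most $((K-1)N+qR+\Lambda)w$ units.

A solid path avoids thin links, so it uses at least one of these arcs. A heavy path on a marked line uses $R$ of them, and there are at least $q/2$ such paths. The total weight of the solid paths is therefore at most
$$\bigl((K-1)N+qR+\Lambda\bigr)w-\frac q2\,(R-1)\,\frac{8w}q=\bigl(KN+(q-1)R\bigr)w-(3R-\Lambda+N-4)\,w .$$
Since $R\ge\Lambda+1$ and $\Lambda\ge N\ge1$, we have $3R-\Lambda+N-4\ge R$. □

### 3.3 The Reduction

We put filters in series so that they all constrain the same path weights. Using many weight levels ensures that almost all of the flow is constrained. Using many values of $q$ enforces the whole trade-off. Let
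$$w_0=1,\qquad w_j=2^Q\,Q^{\,j-1}\ \ (1\le j\le\ell),\qquad W=16N\Lambda Qw_\ell .$$
Since $2^Q\le n^2$ and $Q^\ell=2^{\ell^2}\le n$, these numbers are polynomially bounded. Let $I$ be a multiset of *items* with $W/w_j$ items of size $w_j$ for each *level* $j=0,\dots,\ell$. Its total size is $F=(\ell+1)W$.

The network is a series composition of *stages*, each carrying a flow of value $F$. The first stage consists of parallel arcs, one for each item, with flow equal to the item size. Thus $H_s$ is the entropy of $I$.

There is one further stage for each pair of integers $(j,r)$ with $2\le j\le\ell$ and $\ell/2\le r\le\ell$. It contains the filter with parameters
$$q=2^{r+3},\qquad w=w_j,\qquad w'=w_{j-1},\qquad K=\frac W{Nw_j},\qquad R=\frac{(j-1)W}{qw_j}.$$
These parameters are admissible. Indeed, $q\le8Q$, the numbers $K$ and $R\ge2\Lambda$ are integers, and $w'=w/Q\le8w/q$.

We assign some of the items to this filter:

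- All items of level $j$ are assigned. Their total size is $KNw=W$.
- The items of levels $1,\dots,j-1$ have total size $qRw$, and by divisibility they can be grouped into packets of size exactly $w'$. We assign $(q-1)Rw/w'$ of these packets.
- We assign $(R+\Lambda-N)w$ items of level $0$. There are enough of them, since $(R+\Lambda-N)w\le2Rw\le2\ell W/q\le W$.

Each unassigned item gets its own *bypass arc* parallel to the filter, with flow equal to its size. This completes stage $(j,r)$. The network is acyclic, it is constructed in polynomial time, and it has $m\le n^{c_0}$ arcs for an absolute constant $c_0$.

For a decomposition with weights $x_i$, define the *truncated entropy*
$$\bar H=\sum_i\frac{x_i}F\log\frac F{\max\{x_i,1\}}\ \le\ H .$$

**Lemma 5.** *For a yes-instance, the flow has a decomposition whose weights are the item sizes of $I$. For a no-instance, every decomposition satisfies $\bar H\ge H_s+\ell-9$.*

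*Proof.* For a yes-instance, Lemma 4(i) and the bypass arcs give such a decomposition of every stage, where the items of a packet share a path. We concatenate the paths belonging to the same item.

Now fix a decomposition for a no-instance. It induces a decomposition of each stage with the same weights. For $y\ge0$, let $M(y)$ be the total weight of the paths of weight greater than $2^y$. Let $M^*(y)$ be the total size of the items of size greater than $2^y$. Put
$$\Delta(y)=\frac{M^*(y)-M(y)}W,\qquad D=\Delta(0).$$
The first stage shows that $\Delta\ge0$. Since $\int_0^\infty M(y)\,dy=\sum_ix_i\log\max\{x_i,1\}$, and likewise for $M^*$, we have
$$(\ell+1)(\bar H-H_s)=\int_0^\infty\Delta(y)\,dy. \tag{2}$$

On $[0,Q)$, the function $M^*$ equals $\ell W$ and $M$ is nonincreasing. Hence
$$\int_0^Q\Delta(y)\,dy\ge DQ. \tag{3}$$

Next consider stage $(j,r)$. Its bypass arcs of levels above $j$ carry $(\ell-j)W$ units, and those of levels $1,\dots,j-1$ carry $Rw$ units. If the second alternative of Lemma 4(ii) holds, then
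$$M(0)\le W+(q-2)Rw+(\ell-j)W+Rw=\ell W-Rw,$$
which means $D\ge(j-1)2^{-r-3}$. If the first alternative holds, then $M(\log w_j-r)\le(\ell-j)W+W/\ell$, because bypass arcs of lower levels cannot carry heavy paths. Moreover, $M^*=(\ell-j+1)W$ on $[\log w_{j-1},\log w_j)$, an interval of length $\ell\geq r$. We conclude:
$$\text{if } D<(j-1)2^{-r-3},\quad\text{then}\quad\int_{\log w_{j-1}}^{\log w_j}\Delta(y)\,dy\ge r\Bigl(1-\frac1\ell\Bigr)\ge r-1. \tag{4}$$

Let $\xi=1+DQ/\ell$. If $\xi\ge\ell+2$, then (2) and (3) give $\bar H-H_s\ge\ell$. Otherwise define, for $2\le j\le\ell$,
$$r_j=\Bigl\lfloor\log\frac{(j-1)Q}{\xi\ell}\Bigr\rfloor-3 .$$
Then $\ell\ge r_j\ge\ell-\log(\ell(\ell+2))-4\ge\ell/2$, so stage $(j,r_j)$ exists. Also $(j-1)2^{-r_j-3}\ge\xi\ell/Q>D$, so (4) applies. The intervals in (3) and (4) are disjoint because $\log w_1=Q$. Using $\prod_{j=2}^\ell\frac{j-1}\ell=\ell!/\ell^\ell\ge2^{-1.5\ell}$, we obtain
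$$\begin{aligned}
\int_0^\infty\Delta(y)\,dy&\ \ge\ (\xi-1)\ell+\sum_{j=2}^\ell\Bigl(\ell+\log\frac{j-1}\ell-\log\xi-5\Bigr)\\
&\ \ge\ \ell^2+(\xi-1-\log\xi)\,\ell-7.5\,\ell .
\end{aligned}$$
Since $\xi-1-\log\xi\ge-1/2$ for all $\xi\ge1$, this is at least $\ell^2-8\ell\ge(\ell+1)(\ell-9)$. The claim follows from (2). □

*Proof of Theorem 3.* By Lemma 5, yes-instances give $\mathrm{OPT}=H_s$ and no-instances give $\mathrm{OPT}\ge H_s+\ell-9$. Since $m\le n^{c_0}$, we have $\ell\ge\log\log m-\log c_0$. □

Lemma 5 also applies to the routing problem of [14], in which the flow values are prescribed. Breaking each value into at most $B$ parts raises the entropy by at most $\log B$. In acyclic graphs it is therefore NP-hard to distinguish values that can be routed from values that cannot be routed even after each is broken into up to $\epsilon_0\log m$ arbitrary parts, for some constant $\epsilon_0>0$.

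We close with two consequences. The first concerns Birkhoff–von Neumann decompositions.

**Theorem 4.** *For rational doubly stochastic $d\times d$ matrices with $d\ge2$, a decomposition into permutation matrices with additive error $\log\log d+6$ can be computed in polynomial time. There is a constant $c$ such that additive error $\log\log d-c$ cannot be achieved in polynomial time for all large $d$, unless P = NP.*

*Proof.* The first statement is Theorem 1 with $m=d^2$.

For the second, take the flow constructed above, scale it to value one, subdivide every arc, and identify $s$ and $t$ to a single node $o$. Define a matrix indexed by the nodes. Its entry $(u,v)$ for $u\ne v$ is the flow from $u$ to $v$. Its entry $(v,v)$ is one minus the flow through $v$, which is zero for $v=o$. This matrix is doubly stochastic and has order $d=O(m)$.

Since the original graph is acyclic, a permutation in the support of the matrix consists of one cycle through $o$ and of fixed points. It therefore corresponds to an $s,t$-path. The off-diagonal entries show that a decomposition of the matrix yields a decomposition of the flow with the same weights. Conversely, completing each path of a flow decomposition by fixed points yields a decomposition of the matrix. The claim follows from Theorem 3. □

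The second consequence concerns random bits. A *sampler* for $f$ reads fair bits one at a time and outputs an $s,t$-path that contains each arc $e$ with probability exactly $f_e/F$. Let $\mathrm{BITS}$ be the infimum of the expected number of bits read, over all samplers with no bound on the running time. Knuth and Yao [13] (see also [8]) show that sampling a distribution of entropy $H$ requires at least $H$ bits in expectation, and that fewer than $H+2$ suffice. Thus $\mathrm{OPT}\le\mathrm{BITS}\le\mathrm{OPT}+2$.

**Theorem 5.** *There is an algorithm that, given a rational acyclic flow, acts as a sampler for it in expected polynomial time and reads at most $\mathrm{BITS}+\log\log m+7$ bits in expectation. There is a constant $c$ such that no such algorithm achieves $\mathrm{BITS}+\log\log m-c$ for all large $m$, unless P = NP. The same holds for sampling a permutation with given $d\times d$ marginals, with $m=d^2$.*

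*Proof.* For the upper bound, apply the Knuth–Yao method to the rational weights computed in Theorem 1.

For the lower bound, run a given algorithm on the flow of Lemma 5, and let $X$ be the number of bits it reads. Its output distribution, multiplied by $F$, is a decomposition with weights $x_i$. A run that reads $X$ bits has probability $2^{-X}$, so the path it outputs satisfies $X\ge\log(F/x_i)$. With $B=\lceil\log F\rceil$, it follows that
$$\mathbb E[\min\{X,B\}]\ge\bar H .$$
For a no-instance, this is at least $H_s+\ell-9$. For a yes-instance, the assumed guarantee gives
$$\mathbb E[\min\{X,B\}]\le H_s+2+\log\log m-c\le H_s+\ell-10,$$
provided that $c\ge12+\log c_0$.

We can compute $\mathbb E[\min\{X,B\}]$ deterministically. Simulate the algorithm on each of the $2^B\le2F$ bit strings of length $B$, until it halts or asks for a further bit. Each string has probability $2^{-B}$, so each simulation takes at most $2^B$ times the expected running time. Since $F$ is polynomially bounded, this decides the label cover instance in polynomial time. The statement for permutations follows from the correspondence in the proof of Theorem 4. □
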